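# Task-Driven Compressed Sensing Obeys a Fourth-Moment Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensing matrices learned together with a sparse decoder can turn out barely better than principal component analysis (PCA). We determine how much better they can be when the signal combines the atoms of an arbitrary dictionary with independent coefficients. If the coefficients are Gaussian scale mixtures of kurtosis at most $\kappa$, then PCA with $\lceil\kappa r/3\rceil$ components is at least as accurate as any $r$ linear measurements followed by any decoder. The factor $\kappa/3$ is optimal. We then allow adaptive measurements and any coefficient law that contains a uniform component. For such a law, the advantage over PCA is bounded over all dictionaries and dimensions if and only if $\mathbb P(|\alpha|>\theta)=O(\theta^{-4})$. Finally, when fixed matrices have an unbounded advantage on an i.i.d. Gaussian scale mixture, block Gaussian matrices are asymptotically optimal at low sampling rates.

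**Index Terms.** Compressed sensing, dictionary learning, principal component analysis, adaptive sensing, kurtosis.

## 1 Introduction

Compressed sensing usually relies on random measurements, but experiments on natural images favor measurements fitted to the data [2], [3], [4]. Mairal, Bach and Ponce [1] made this fit part of task-driven dictionary learning. They train a sensing matrix, a dictionary and a linear readout jointly, so as to minimize the reconstruction error.

Their experiment had a puzzling outcome. With twenty measurements of an image patch, learning the matrix lowered the error from 34.5 to 21.4. The PCA matrix already gave 19.6, and further training only reached 19.4. The authors offered two explanations: either the nonconvex optimization is at fault, or PCA is well suited to the problem. Telling these apart requires a lower bound valid for every matrix and every decoder.

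For Gaussian signals, PCA is optimal even among adaptive schemes [5]. Much less is known for sparse signals. Gribonval, Cevher and Davies [6] proposed a finite fourth moment as a rule of thumb for incompressibility. Their evidence concerns Gaussian matrices and compares two particular estimators, least squares and a sparse oracle.

The closest work is that of Guo and Davies [7], who give two lower bounds for all matrices and i.i.d. coefficients. At sampling rate $\delta$, PCA explains a fraction $\delta$ of the variance. Their entropy bound on this fraction does not vanish with $\delta$ unless the law is Gaussian. Their scale-mixture bound is $O(\delta)$ only when the scales are bounded. For the Laplace law it is $\delta\log(e/\delta)$, whereas we obtain $2\delta$. Other converse results address almost lossless recovery [8], noisy measurements [9], [10], or worst-case signals [11].

We show that the fourth-moment rule holds for all matrices, all decoders and all dictionaries, including under adaptivity. We also identify the exact threshold for adaptive sensing.

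### 1.1 Contributions

- We prove that $r$ measurements are worth at most $\kappa r/3$ principal components for Gaussian scale mixtures, and that this is sharp (Theorem 1).
- We bound the value of adaptive measurements for general laws, and characterize the laws for which PCA is optimal up to a constant factor (Theorems 2 and 3).
- We determine the optimal low-rate performance of fixed matrices, with its leading constant, for every i.i.d. Gaussian scale mixture on which their advantage is unbounded (Theorem 4).

### 1.2 Notation

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $A^+$ is the pseudo-inverse of $A$. The subscript $-j$ removes the $j$-th entry. Positive constants $C,c$ may change from line to line and are universal unless stated otherwise. The relation $f\asymp g$ means that $f/g$ lies between two positive constants, which may depend on the coefficient law. Affine subspaces carry their Lebesgue measure, a single point having mass one.

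Section 2 recalls PCA and Section 3 sets up the problem. Section 4 states the upper bounds, and Section 5 shows how tight they are. Proofs are in the Appendix.

## 2 Data-Driven Sensing

Let $y$ be a centered random vector whose covariance has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Measuring its first $k$ principal components and decoding linearly leaves the mean squared error

$$
\mathcal E_y(k)=\sum_{i>k}\lambda_i .
$$

This method uses only second moments, so it cannot exploit sparsity. We evaluate any other method by the number of components that PCA needs to reach the same error.

## 3 Task-Driven Sensing

### 3.1 Basic Formulation

The signal is $x=D\alpha$, where $D\in\mathbb R^{m\times p}$ may be overcomplete and coherent. The task is to predict $y=T\alpha$ for a matrix $T$. Reconstruction is the case $T=D$.

A *scheme* takes $r$ exact measurements $u_k=z_k^\top x$, which form the *transcript* $u$. The scheme is *fixed* if the vectors $z_k$ are chosen in advance. In an *adaptive* scheme, $z_k$ may be any measurable function of $u_1,\dots,u_{k-1}$. A *decoder* is any measurable function $\hat y(u)$. The sparse-coding predictor of [1] is one example. Our bounds extend to randomized schemes by conditioning on their randomness.

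#### 3.1.1 Assumptions

We always assume (A), together with (B) or (C).

**(A)** The coefficients $\alpha_j$ are independent, with mean zero and variance one. Unequal variances can be absorbed into $D$ and $T$.

**(B)** Each coefficient is a Gaussian scale mixture: given a random $t_j\ge0$, the law of $\alpha_j$ is $\mathcal N(0,t_j)$.

**(C)** Each coefficient has the form $\alpha_j=c_j+\tau_jU_j$. Here $U_j$ is uniform on $(0,1)$ and independent of the random pair $\omega_j=(c_j,\tau_j)$, with $\tau_j\ge0$ and $\mathbb E[\tau_j^2]/12\ge\beta>0$.

The hidden variables of different coefficients are taken to be independent.

Assumption (B) covers the Laplace, Student and Bernoulli–Gaussian laws, as well as generalized Gaussians of exponent at most two [19].

Assumption (C) holds whenever the law dominates a positive multiple of the uniform law on some interval. The rest of the law is then arbitrary. Every unimodal law satisfies (C) with $\beta=1/4$. Indeed, Khinchin's theorem [18] gives $\alpha=\mu+\tau U$, with $\mu$ the mode and $\tau$ real, and then $\mathbb E\tau^2=3\,\mathbb E(\alpha-\mu)^2\ge3$.

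Some assumption of this kind is needed. If $\alpha_j=\pm1$, the single measurement $\sum_j2^{-j}\alpha_j$ reveals every coefficient.

### 3.2 Comparison with PCA

We define the *explained variance* of a scheme as

$$
V=\sum_{j=1}^pV_j,\qquad V_j=\mathbb E\big[\mathbb E[\alpha_j\mid u]^2\big].
$$

This one number controls every dictionary and every linear task.

**Proposition 1 (Equivalent number of components).** *Assume (A). For every $T$, every decoder and every integer $k\ge V$,*

$$
\mathbb E\|y-\hat y(u)\|^2\ \ge\ \mathcal E_y(k).
$$

When $D=T=I$, the best decoder has error $p-V$ and PCA has error $p-k$. In that case $V/r$ is exactly the factor by which the scheme beats PCA.

## 4 Main Results

### 4.1 Gaussian Scale Mixtures

Although the measurements are exact, each coefficient is seen through the noise created by the others. The resulting signal-to-noise ratios share a total budget $r$. A scheme would like to spend this budget on the large coefficients, but it does not know in advance where they are.

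**Theorem 1 (Sharp kurtosis bound).** *Assume (A), (B) and $\mathbb E\alpha_j^4\le\kappa$ for all $j$. Then*

$$
V\le\frac{\kappa r}{3}\ \text{ for fixed schemes},\qquad V\le\frac{\kappa r}{2}\ \text{ for adaptive schemes}.
$$

*For every $\kappa\ge3$, the factor $\kappa/3$ cannot be lowered.*

The least reconstruction error over all matrices $Z\in\mathbb R^{r\times m}$ and all decoders therefore satisfies

$$
\mathcal E_x(\lceil\kappa r/3\rceil)\ \le\ \inf_{Z,\hat x}\mathbb E\|x-\hat x(Zx)\|^2\ \le\ \mathcal E_x(r).
$$

The lower bound applies in particular to the global optimum of the problem in [1]. For Laplace coefficients, doubling the number of principal components matches any learned matrix.

The errors at equal $r$ can be much closer than this suggests. For the scale-invariant spectrum $\lambda_i=1/i$ often used to model images, $\mathcal E_x(r)\ge\log\frac{m+1}{r+1}$. The two bounds differ by at most $\log(1+\kappa/3)$, so the relative benefit of learning tends to zero as $m/r\to\infty$.

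### 4.2 General Coefficients

Outside the Gaussian family, an adaptive scheme may exploit atoms, hard edges or arithmetic structure in the law. Under (C), none of these yields more than a constant factor. Define the *weak kurtosis*

$$
\kappa_w(\alpha)=\sup_{\theta>0}\ \theta^2\,\mathbb E\big[\alpha^2;|\alpha|>\theta\big].
$$

It lies between $1/4$ and $\mathbb E\alpha^4$. Integrating the tail shows that it also lies between $\sup_\theta\theta^4\,\mathbb P(|\alpha|>\theta)$ and twice that quantity.

**Theorem 2 (Weak kurtosis bound).** *Assume (A), (C) and $\kappa_w(\alpha_j)\le\kappa_w$ for all $j$. Every adaptive scheme satisfies*

$$
V\le C\,\frac{\kappa_w}{\beta^2}\,r .
$$

*In particular, $V\le C\kappa_w r$ for unimodal coefficients.*

In the proof, the likelihood of one coefficient is the volume of a section of a box. Brunn's inequality says that this volume is log-concave. We prove a reverse inequality that holds separately for each transcript, and is therefore unaffected by adaptivity. A reflection principle then limits how often a large coefficient is detected.

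### 4.3 Extensions

Gaussian noise in the signal is covered by adding columns to $D$. Both theorems remain true if all coefficients are multiplied by a common independent contrast $\sigma$ with $\mathbb E\sigma^2=1$, as conditioning on $\sigma$ shows.

The scales in (B) may also be dependent. Suppose that the $\alpha_j$ are independent given $t$, that $\mathbb Et_j=1$, and that $\mathbb E[t_j^2\mid t_{-j}]\le K\,\mathbb E[t_j\mid t_{-j}]$. The proof of Theorem 1 then gives $V\le Kr$ for fixed schemes and $V\le3Kr/2$ for adaptive ones.

## 5 Tightness

In this section the coefficients are i.i.d. copies of a variable $\alpha$. We take $D=I$, which allows the largest set of measurements. Let $G(\delta)$ and $G_{\rm ad}(\delta)$ be the suprema of $V/p$ over all $p$ and all schemes with $r\le\delta p$, fixed and adaptive respectively. Then $1-G$ is the sample-distortion function of [7], with unrestricted decoders. Let $\Gamma$ be the supremum of $V/r$ over all $p$, $r$ and adaptive schemes.

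### 5.1 The Exact Threshold

**Theorem 3 (Fourth-moment law).** *Assume (A) and (C). Then*

$$
\Gamma<\infty\quad\Longleftrightarrow\quad\mathbb P(|\alpha|>\theta)=O(\theta^{-4}),
$$

*and in that case, with $\kappa_w=\kappa_w(\alpha)$,*

$$
\frac{c\,\kappa_w}{\log^2(2+\kappa_w)}\le\Gamma\le\frac{C\kappa_w}{\beta^2}.
$$

*If $\mathbb P(|\alpha|>\theta)\asymp\theta^{-q}$ for large $\theta$, with $2<q<4$, then $G_{\rm ad}(\delta)\asymp\delta^{q/2-1}$ as $\delta\to0$.*

### 5.2 Optimality of Random Matrices

Let $g(s)$ be the variance of $\alpha$ explained by one observation $\alpha+\mathcal N(0,1/s)$, with $g(0)=0$. Let $\bar g$ be its least concave majorant on $[0,\infty)$.

**Theorem 4 (PCA or random measurements).** *Assume (A). Block-diagonal matrices with two i.i.d. Gaussian blocks give $G(\delta)\ge\bar g(\delta)$. If (B) also holds, exactly one of the following occurs as $\delta\to0$:*

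1. *$g(s)/s$ is bounded, and $G(\delta)\asymp\delta$.*
2. *$g(s)/s$ is unbounded, $G(\delta)/\delta\to\infty$, and $G(\delta)/\bar g(\delta)\to1$.*

*For any law with the power tails of Theorem 3, $g(s)\ge c\,(s/\log(1/s))^{q/2-1}$ for small $s$, where $c$ depends on the law.*

At low rates, a learned fixed matrix is thus either within a constant factor of PCA or asymptotically no better than a block Gaussian one. For the power tails of Theorem 3, a Gaussian matrix with $O(\log(1/\delta))$ times more rows also matches every adaptive scheme.

## 6 Conclusion

For signals built from independent coefficients, the fourth moment governs what task-driven sensing can gain over PCA. The limit does not depend on the dictionary, the decoder or the training algorithm. This supports the second explanation proposed in [1], though it does not predict the numbers reported there, since real patches are not exactly of this form.

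Three quantitative gaps remain. The best adaptive factor in Theorem 1 lies between $\kappa/3$ and $\kappa/2$. The constant in Theorem 2 is large and has not been optimized. For unimodal laws, the two bounds on $\Gamma$ differ by a squared logarithm.

## Appendix: Proofs and Lemmas

We allow arbitrary linear measurements of $\alpha$, which only enlarges the class of schemes. Thus $u=\Phi(u)\alpha$, where row $k$ of the $r\times p$ matrix $\Phi(u)$ depends on $u_1,\dots,u_{k-1}$. Rows may be zero or linearly dependent. The columns are denoted by $\phi_j$.

**Proof of Proposition 1.** The matrix $M=\operatorname{Cov}(\mathbb E[\alpha\mid u])$ satisfies $0\preceq M\preceq I$ and $\operatorname{Tr}M=V\le k$. The best decoder has error $\operatorname{Tr}(T^\top T(I-M))$. By Ky Fan's maximum principle, $\operatorname{Tr}(T^\top TM)$ is at most the sum of the $k$ largest eigenvalues of $T^\top T$. ∎

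### A.1 Two General Lemmas

The first lemma is a form of the user-capacity bound for multiple-access channels [12].

**Lemma 1 (Budget).** *For weights $v_1,\dots,v_p\ge0$, let*

$$
s_j=\min\Big\{\|\eta\|^2:\sum_{l\ne j}v_l\eta_l\phi_l=\phi_j\Big\},\qquad \ell_j=\frac{v_j^2s_j}{1+v_j^2s_j},
$$

*with $\min\emptyset=\infty$, $0\cdot\infty=0$ and $\infty/\infty=1$. Then $\sum_j\ell_j\le r$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto the row space of $\Phi\operatorname{diag}(v)$. Then $1-\Pi_{jj}$ is the maximum of $k_j^2$ over vectors $k$ in the kernel with $\|k\|\le1$. The least squared norm of a kernel vector with $k_j=-1$ is $1+v_j^2s_j$. Hence $\Pi_{jj}=\ell_j$, and $\operatorname{Tr}\Pi\le r$. ∎

Next, fix $j$ and a set of indices $H$ not containing $j$. Freeze the coefficients outside $H\cup\{j\}$, and write $w=\alpha_H$ and $\theta=\alpha_j$. Let $A=\Phi_H(u)$ and $b=\phi_j(u)$, and let $d(u)$ be the contribution of the frozen coefficients to the measurements. By induction on the rows, the transcript $u(w,\theta)$ equals $u$ exactly when $w$ belongs to

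$$
L(u,\theta)=\{w:Aw+\theta b+d(u)=u\}.
$$

Call $u$ *regular* if $b\in\operatorname{range}A$. For a regular $u$, these sets are translates of each other, moving linearly with $\theta$. An irregular $u$ is compatible with at most one value of $\theta$.

**Lemma 2 (Likelihood of a transcript).** *There is a measure $\nu$ on regular transcripts such that, for every $\theta$ and every measurable $f\ge0$,*

$$
\int \mathbf 1\{u(w,\theta)\text{ regular}\}\,f(u(w,\theta),w)\,dw=\int\!\!\int_{L(u,\theta)}f(u,w)\,dw\;\nu(du).
$$

*Proof.* We use induction on $r$, the case $r=0$ being trivial. Primes refer to the first $r-1$ rows, and $(a_r^\top,b_r,d_r)$ is the last row. A regular $u$ has a regular prefix $u'$. Given such a prefix, there are two cases.

Suppose that $a_r$ has a nonzero projection $a^\perp$ on $\ker A'$. Then every extension is regular. Fubini's theorem on $L(u',\theta)$ gives the formula, with the kernel $du_r/\|a^\perp\|$.

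Otherwise $a_r=A'^\top\lambda$ for some $\lambda$. If $b_r\ne\lambda^\top b'$, no extension is regular, and we use the zero kernel. If $b_r=\lambda^\top b'$, then $u_r=\lambda^\top(u'-d')+d_r$ on $L(u',\theta)$, and we use the Dirac mass at this value.

In each case the kernel does not depend on $\theta$. ∎

If $w$ has density $\pi$, write $P_\theta$ for the law of $u$ given $\alpha_j=\theta$. On regular transcripts, its $\nu$-density is

$$
F_u(\theta)=\int_{L(u,\theta)}\pi(w)\,dw. \tag{1}
$$

### A.2 Proof of Theorem 1

As in [7], we reveal the scales to the decoder. Apply Lemma 1 with $v_l=\sqrt{t_l}$. Fix $j$, condition on $t_{-j}$, and take $H=\{l\ne j:t_l>0\}$. Put $\Sigma=\sum_{l\ne j}t_l\phi_l\phi_l^\top$.

The transcript is regular exactly when $s=s_j$ is finite. In that case $s=b^\top\Sigma^+b$, and the Gaussian integral (1) gives

$$
F_u(\theta)=F_u(0)\,e^{\theta\zeta-\theta^2s/2},\qquad\zeta=b^\top\Sigma^+u. \tag{2}
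$$

The variance of $\alpha_j$ given $(u,t)$ is therefore $t_j(1-\ell_j)$. This also holds for irregular $u$, where both sides vanish. Extra conditioning can only increase the explained variance, so

$$
V_j\le\mathbb E[t_j\ell_j]. \tag{3}
$$

For $t>0$, let $P^t$ be the law of $u$ when $\alpha_j\sim\mathcal N(0,t)$. Set

$$
\gamma(t)=\int\frac{s}{1+ts}\,dP^t,
$$

where the integrand is $1/t$ if $s=\infty$. Given all the scales, the mean of $\ell_j$ is $t_j\gamma(t_j)$.

*Fixed schemes.* Here $s$ does not depend on $u$, so $\gamma$ is nonincreasing. Chebyshev's association inequality, applied to the size-biased law of $t_j$, gives

$$
\mathbb E[t_j^2\gamma(t_j)]\le\frac{\mathbb E t_j^2}{\mathbb E t_j}\,\mathbb E[t_j\gamma(t_j)]. \tag{4}
$$

We have $\mathbb Et_j=1$ and $\mathbb Et_j^2=\mathbb E\alpha_j^4/3$. Averaging over $t_{-j}$ and using (3) yields $V_j\le(\kappa/3)\mathbb E\ell_j$. Lemma 1 concludes.

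*Adaptive schemes.* We show that $\gamma$ is nonincreasing up to a factor $3/2$. Let $t'=t+\Delta$ with $\Delta>0$. Put $R=(1+ts)/(1+t's)$, or $R=t/t'$ if $s=\infty$. Then

$$
R=1-\frac{\Delta s}{1+t's},\qquad R^{-1}=1+\frac{\Delta s}{1+ts}.
$$

By (2), the density of $P^t$ on regular transcripts is

$$
F_u(0)(1+ts)^{-1/2}\exp\Big(\frac{t\zeta^2}{2(1+ts)}\Big).
$$

The exponential is nondecreasing in $t$, so $dP^{t'}\ge R^{1/2}dP^t$ there. The same inequality holds on irregular transcripts, because $\mathcal N(0,t')\ge\sqrt{t/t'}\,\mathcal N(0,t)$ as measures. Using $(1+x)^{-3/2}\ge1-\frac32x$, we obtain

$$
1-\Delta\gamma(t')=\int R\,dP^{t'}\ge\int R^{3/2}dP^t\ge1-\tfrac32\Delta\gamma(t).
$$

Hence $\gamma(t')\le\frac32\gamma(t)$. The nonincreasing function $\tilde\gamma(t)=\inf_{0<t''\le t}\gamma(t'')$ thus satisfies $\tilde\gamma\le\gamma\le\frac32\tilde\gamma$. Applying (4) to $\tilde\gamma$ gives $V_j\le(\kappa/2)\mathbb E\ell_j$.

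*Sharpness.* Let $t_j=\kappa/3$ with probability $3/\kappa$, and $t_j=0$ otherwise. The kurtosis is then $\kappa$. For $\kappa=3$, measuring coordinates attains the bound.

For $\kappa>3$, take $D=I$, $r=\lceil(3/\kappa+\epsilon)p\rceil$, and a matrix in which any $r$ columns are independent. With probability tending to one, $\alpha$ has fewer than $r$ nonzero entries. It is then almost surely the sparsest solution of $\Phi\alpha=u$, as in [8]. Indeed, a span of fewer than $r$ columns contains $u$ with positive probability only if those columns include the support. Hence $V/p\to1$, and $V/r\to(3/\kappa+\epsilon)^{-1}$. ∎

### A.3 Sections of a Box

Assume (C), and use the weights $v_l=\tau_lU_l(1-U_l)$ in Lemma 1. Splitting off a smooth component is a standard device of Malliavin calculus [13]. Weights that vanish at the boundary go back to Dikin's affine scaling [14].

Fix $j$, condition on $\omega_{-j}$, and let $H=\{l\ne j:\tau_l>0\}$. Then $w$ is uniform on the box $B=\prod_{l\in H}(c_l,c_l+\tau_l)$, and

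$$
v_l(w_l)=(w_l-c_l)(c_l+\tau_l-w_l)/\tau_l .
$$

This function satisfies $|v_l'|\le1$ and is at most the distance from $w_l$ to either endpoint. Write $s=s(u,w)$ for $s_j$. It is infinite exactly when $u$ is irregular.

We use Prékopa's theorem [17]: integrating a log-concave function over some of its variables gives a log-concave function. In particular, $F_u$ is log-concave. The next lemma is a bound in the other direction.

**Lemma 3 (Reverse Brunn inequality).** *Let $u$ be regular and $K_\theta=L(u,\theta)\cap B$. For $a\in\mathbb R$ and $h>0$,*

$$
\sqrt{\operatorname{vol}K_{a+h}\,\operatorname{vol}K_{a-h}}\ \ge\ \int_{K_a}\big(1-\min(1,81h^2s(u,w))\big)\,dw .
$$

*Proof.* The matrix $A$ and the vector $b$ are now fixed. For $w\in B$, set

$$
Q=\operatorname{diag}(v_l(w_l)),\qquad \chi=A^\top(AQ^2A^\top)^+b,\qquad\eta=Q\chi,\qquad\xi=Q^2\chi .
$$

Then $A\xi=b$ and $\|\eta\|^2=s$. These functions are smooth, since the range of $AQ^2A^\top$ is constant.

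Let $O=\{w\in B:81h^2s<1\}$. On $O$ we have $|h\xi_l|\le v_l/9$. The maps $T_\pm(w)=w\mp h\xi(w)$ therefore send $K_a\cap O$ into $K_{a\pm h}$.

*Jacobians.* Let $\Pi$ be the orthogonal projection onto the row space of $AQ$. To first order, a variation $E$ of $Q^2$ changes $\chi$ by $-A^\top(AQ^2A^\top)^+AE\chi$. It thus changes $\xi$ by $Q(I-\Pi)Q^{-1}E\chi$. Taking $E=2Q\operatorname{diag}(v_l'\,dw_l)$ gives

$$
\nabla\xi=QNQ^{-1},\qquad N=2(I-\Pi)\operatorname{diag}(v_l'\eta_l).
$$

Thus $\|N\|\le2\sqrt s$. The eigenvalues $\mu_i$ of $N$ are those of the symmetric matrix $N(I-\Pi)$. They are real, and $\sum_i\mu_i^2\le4s$.

The range of $\nabla\xi$ lies in $\ker A$. The Jacobians of $T_\pm$ between the parallel sections are therefore $J_\pm=\prod_i(1\mp h\mu_i)$. On $O$ they are positive, and

$$
J_+J_-=\prod_i(1-h^2\mu_i^2)\ge1-4h^2s .
$$

*Injectivity.* Suppose that $w,w'\in O$ have the same image under $T_+$, or under $T_-$. Then

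$$
|w_l-w_l'|\le\tfrac19\big(2v_l(w_l)+|w_l-w_l'|\big),
$$

so $|w_l-w_l'|\le v_l(w_l)/4$. At any point $w''$ of the segment joining them, $\frac34Q(w)\preceq Q(w'')\preceq\frac54Q(w)$. It follows that $\sqrt{s(w'')}\le\frac43\sqrt{s(w)}$, and

$$
\|Q(w)^{-1}h\nabla\xi(w'')Q(w)\|\le\tfrac54\cdot\tfrac8{27}\cdot\tfrac43<\tfrac12 .
$$

Since $w-w'=\pm h(\xi(w)-\xi(w'))$, integrating along the segment shows that $\|Q(w)^{-1}(w-w')\|$ is at most half of itself. Hence $w=w'$.

A change of variables now gives $\operatorname{vol}K_{a\pm h}\ge\int_{K_a\cap O}J_\pm$. By the Cauchy–Schwarz inequality, the geometric mean of the two volumes is at least $\int_{K_a\cap O}(1-4h^2s)$. This implies the claim. ∎

The next proof reveals each measurement gradually through Gaussian noise, as in stochastic localization [15].

**Lemma 4 (Reflection).** *Let $h\ne0$, and let $f_0,f_+,f_-$ be the densities of $P_a,P_{a+h},P_{a-h}$ with respect to their sum. Then*

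$$
P_{a+h}(f_+>2f_0)\le6\,P_a\big(f_-\le\tfrac34f_0\big).
$$

*Proof.* Add independent Brownian motions $W^1,\dots,W^r$, keeping the same notation for the three extended laws. In stage $k$, an observer knows the earlier stages and watches $Y_t=tu_k+W^k_t$ for $0\le t<\infty$. Since $Y_t/t\to u_k$, the stage ends with $u_k$ known. Join the $r$ stages into one compact time interval.

Under the sum of the three laws, their densities $f_0(t),f_\pm(t)$ on the observer's information are bounded martingales. They start at $1/3$ and end at $f_0,f_\pm$.

Consider stage $k$, with prefix $u'=(u_1,\dots,u_{k-1})$. Suppose that $u'$ is regular. By Lemma 2 and the Cameron–Martin formula, the three densities are proportional to the values at $\theta=a,a\pm h$ of

$$
\int_{L(u',\theta)\cap B}\exp\big(u_kY_t-tu_k^2/2\big)\,dw .
$$

Here $u_k$ is affine in $(w,\theta)$. The integral is continuous in $t$, and log-concave in $\theta$ by Prékopa's theorem. If $u'$ is irregular, one density equals one throughout the stage and the others vanish.

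Martingale convergence gives continuity at the end of each stage. The densities are therefore continuous, and $f_+(t)f_-(t)\le f_0(t)^2$ at all times.

Stop at the first time when $f_+(t)\ge2f_0(t)$. Let $E$ be the event that this occurs with $f_0(t)>0$. On $E$, at the stopping time, $f_+=2f_0$ and hence $f_-\le f_0/2$. Optional stopping yields

$$
P_{a+h}(E)=2P_a(E),\qquad P_{a-h}(E)\le\tfrac12P_a(E).
$$

Under $P_{a+h}$, the process $f_+(t)$ almost surely never vanishes. So the final event $\{f_+>2f_0\}$ is contained in $E$, up to a null set. Moreover, for the final densities,

$$
\tfrac34P_a\big(E\cap\{f_->\tfrac34f_0\}\big)\le P_{a-h}(E)\le\tfrac12P_a(E).
$$

Hence $P_a(E)\le3P_a(f_-\le\frac34f_0)$, and the claim follows. ∎

For $a\in\mathbb R$ and $v>0$, let $\mathbb E_a$ denote expectation given $\alpha_j=a$, and define

$$
\psi(a,v)=\mathbb E_a\min(1,v^2s),\qquad n(\theta)=\max\big(1,|\theta-a|/v\big).
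$$

**Lemma 5 (Resolution of a transcript).** *There is a function $\rho(u)\in[0,1]$ with $\mathbb E_a\rho^2\le C\psi(a,v)$ such that, for every $\theta$ and with $n=n(\theta)$:*

1. *On $\{n\rho\le1/10\}$, the law $P_\theta$ has a density $\Lambda_u(\theta)$ with respect to $P_a$, and $|\log\Lambda_u(\theta)|\le2n\rho$.*
2. *$P_\theta(n\rho>1/10)\le8\,P_a(n\rho>1/10)$.*

*Proof.* Call $u$ *good* if it is regular and $F_u(a)>0$. For good $u$, let $\Lambda(\theta)=F_u(\theta)/F_u(a)$. Let $\epsilon(u)$ be the average of $\min(1,v^2s)$ over $K_a$. Lemma 2 gives

$$
\mathbb E_a[\epsilon;\text{good}]+P_a(\text{not good})=\psi(a,v).
$$

By Lemma 3, for every real $n\ge1$,

$$
\sqrt{\Lambda(a+nv)\Lambda(a-nv)}\ge1-81n^2\epsilon. \tag{5}
$$

Let $x\ge y$ be the square roots of the two numbers $\Lambda(a\pm v)$. For good $u$, set

$$
\rho=\min\big(1,\ 9\sqrt\epsilon+2\log\max(1,x)\big),
$$

and set $\rho=1$ otherwise.

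We have $(x-1)_+^2\le x^2+y^2-2+162\epsilon$. For $y>1$ this is clear. For $y\le1$ it follows from $(x-1)_+\le x-y$ and (5). Since $x^2$ and $y^2$ each have $P_a$-integral at most one over the good set,

$$
\mathbb E_a[(x-1)_+^2;\text{good}]\le162\,\psi(a,v).
$$

Together with $\log x\le x-1$, this proves the bound on $\mathbb E_a\rho^2$.

Now suppose that $n\rho\le1/10$, so that $u$ is good. The function $\log\Lambda$ is concave and vanishes at $a$. Hence $\Lambda(a\pm nv)\le\Lambda(a\pm v)^n\le e^{n\rho}$. Then (5) gives

$$
\Lambda(a\pm nv)\ge(1-n^2\rho^2)^2e^{-n\rho}\ge e^{-2n\rho}.
$$

This proves the first point when $|\theta-a|\ge v$. When $|\theta-a|<v$, concavity gives $\Lambda(\theta)\ge e^{-2\rho}$ and $\Lambda(\theta)\le1/\Lambda(2a-\theta)\le e^{2\rho}$.

For the second point, apply Lemma 4 with $h=\theta-a$:

$$
P_\theta(n\rho>\tfrac1{10})\le2P_a(n\rho>\tfrac1{10})+6P_a\big(f_-\le\tfrac34f_0\big).
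$$

We have $n(2a-\theta)=n$ and $e^{-1/5}>3/4$. By the first point, the last event is contained in $\{n\rho>1/10\}$, up to a $P_a$-null set. ∎

### A.4 Proof of Theorem 2

Keep $\omega_{-j}$ fixed. Let $\mu$ be the law of $\alpha_j$, and let $V_j'$ be its explained variance under this conditioning. Then $V_j\le\mathbb EV_j'$. For given $(a,v)$, put

$$
m_2=\int n(\theta)^2d\mu,\qquad e_n(y)=\int_{n(\theta)>y}\theta^2d\mu .
$$

Split $\alpha_j$ into two terms, according to whether $n(\alpha_j)\rho(u)>1/10$ or not.

By point 2 of Lemma 5 and Fubini's theorem, the first term has second moment at most $8\,\mathbb E_a\,e_n(1/(10\rho))$.

For the second term, let $S=\{\theta:n(\theta)\rho(u)\le1/10\}$, which is empty unless $u$ is good. The conditional expectation of this term given $u$ has second moment

$$
\mathbb E_a\left[\frac{\big(\int_S\theta\Lambda\,d\mu\big)^2}{\int\Lambda\,d\mu};\ \text{good}\right].
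$$

On $S$ we have $3/4\le\Lambda\le5/4$ and $|\Lambda-1|\le3n\rho$. We bound the ratio in two cases.

- If $\mu(S)\ge1/2$, the denominator is at least $3/8$. Since $\mu$ is centered, $|\int_S\theta\,d\mu|=|\int_{S^c}\theta\,d\mu|\le10\rho\int|\theta|n\,d\mu$. Hence $|\int_S\theta\Lambda\,d\mu|\le13\rho\sqrt{m_2}$.
- If $\mu(S)<1/2$, Markov's inequality gives $200\rho^2m_2\ge1$. By the Cauchy–Schwarz inequality, the ratio is at most $\int_S\theta^2\Lambda\,d\mu\le5/4$.

In both cases the ratio is at most $C\rho^2m_2$. Combining the two terms gives

$$
V_j'\le C\Big(m_2\,\mathbb E_a\rho^2+\mathbb E_a\,e_n\big(1/(10\rho)\big)\Big). \tag{6}
$$

We have $m_2\le1+(1+a^2)/v^2$ and $e_n\le1$. If $y>\max(1,2|a|/v)$, then $n(\theta)>y$ implies $|\theta|>yv/2$. Therefore, for all $y>0$,

$$
y^2e_n(y)\le(v^2+4a^2+4\kappa_w)/v^2 .
$$

Since $\kappa_w\ge1/4$, inequality (6) and Lemma 5 show that, for every $a$ and every $v>0$,

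$$
\psi(a,v)\ge c\,V_j'\,\frac{v^2}{v^2+a^2+\kappa_w}.
$$

Now average over $(a,v)=(\alpha_j,v_j)$, a pair that is independent of $w$. As $\ell_j\ge\frac12\min(1,v_j^2s_j)$,

$$
\mathbb E[\ell_j\mid\omega_{-j}]\ \ge\ \tfrac12\,\mathbb E[\psi(\alpha_j,v_j);v_j>0]\ \ge\ c\,V_j'\;\mathbb E\frac{v_j^2}{v_j^2+\alpha_j^2+\kappa_w}. \tag{7}
$$

It remains to bound the last expectation from below. First, $\mathbb Ev_j^2=\mathbb E\tau_j^2/30\ge2\beta/5$.

Let $\bar\alpha=\max(|c_j|,|c_j+\tau_j|)$. Then $v_j\le\bar\alpha/2$. Given $\omega_j$, we also have $|\alpha_j|\ge\bar\alpha/2$ with probability at least $1/4$. Hence

$$
\mathbb E[v_j^2;\bar\alpha>y]\le4\,\mathbb E[\alpha_j^2;|\alpha_j|>y/2]\le16\kappa_w/y^2 .
$$

With $y^2=80\kappa_w/\beta$, this leaves $\mathbb E[v_j^2;\bar\alpha\le y]\ge\beta/5$. Since $\beta\le\operatorname{Var}\alpha_j=1$, the denominator in (7) is at most $2y^2$ on $\{\bar\alpha\le y\}$. The expectation is thus at least $\beta^2/(800\kappa_w)$.

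We conclude that $V_j\le C\kappa_w\beta^{-2}\,\mathbb E\ell_j$, and Lemma 1 finishes the proof. ∎

### A.5 Proof of Theorem 3

*Upper bounds.* The bound on $\Gamma$ is Theorem 2.

For power tails, let the constants depend on the law. Choose $R$ such that $\{|\alpha_j|\le R,\ v_j\ge1/R\}$ has positive probability. By the first inequality in (7), some $(a,v)$ with $|a|\le R$ and $v\ge1/R$ satisfies $\psi(a,v)\le C\,\mathbb E[\ell_j\mid\omega_{-j}]$. For this pair, $m_2\le C$ and $e_n(y)\le Cy^{2-q}$. Inequality (6) uses no fourth moment, and with Jensen's inequality it gives

$$
V_j'\le C\,\mathbb E[\ell_j\mid\omega_{-j}]^{q/2-1}.
$$

Averaging over $\omega_{-j}$ and $j$, concavity and Lemma 1 give $V/p\le C(r/p)^{q/2-1}$.

*A search scheme.* We use bisection, a familiar tool in adaptive sparse recovery (see [16]). Write $e(\theta)=\mathbb E[\alpha^2;|\alpha|>\theta]$. Let $\theta\ge8$, and let $n$ be a power of two in $(\theta^2/64,\theta^2/32]$. For an interval of indices $I$, put $S_I=\sum_{l\in I}\alpha_l$.

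Measure the sum of a block of $n$ coefficients. While the current interval has several elements and $|S_I|>\theta/2$, measure the sum of its left half. Move to that half if its sum exceeds $\theta/2$ in absolute value. Otherwise move to the right half, whose sum is known by subtraction.

Fix $j$ in the block. By Kolmogorov's inequality, with probability at least $1-16n/\theta^2\ge1/2$, all partial sums that omit $\alpha_j$ are smaller than $\theta/4$ in absolute value. This event is independent of $\alpha_j$. If it occurs and $|\alpha_j|>\theta$, the search ends at $j$ and reveals $\alpha_j$. Hence $V_j\ge e(\theta)/2$.

To bound the cost, let $b_\theta=\mathbb E\min(1,\alpha^4/\theta^4)$. The truncated variable $\alpha\mathbf 1\{|\alpha|\le\theta\}$ has mean at most $1/\theta$ in absolute value. Markov's inequality for the fourth moment of the centered truncated sum gives

$$
\mathbb P(|S_I|>\theta/2)\le C\big(|I|\,b_\theta+|I|^2/\theta^4\big).
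$$

Summing over dyadic intervals, the expected number of measurements per block is at most

$$
\bar r=C(1+\theta^2b_\theta\log\theta).
$$

Now process $N$ blocks in order, with the budget $r=\lceil2N\bar r\rceil+1+\log_2n$. A block is completed whenever its predecessors used at most $2N\bar r$ measurements. This event has probability at least $1/2$ and is independent of that block. For large $N$, we obtain

$$
V/p\ge e(\theta)/4,\qquad r/p\le C\bar r/\theta^2. \tag{8}
$$

*Choice of $\theta$.* For power tails, $e(\theta)\asymp\theta^{2-q}$ and $b_\theta=O(\theta^{-q})$, so $\bar r$ is bounded. Taking $\theta^2$ to be a large multiple of $1/\delta$ in (8) gives the lower bound on $G_{\rm ad}$.

For a general law, choose $\theta$ such that $k=\theta^2e(\theta)$ is at least half of $\sup_{y\le\theta}y^2e(y)$. We can arrange $k\ge\kappa_w/2$ if $\kappa_w$ is finite, and $k$ arbitrarily large otherwise. Since $\Gamma\ge1$, we may assume $k\ge64$, so that $\theta\ge\sqrt k\ge8$. Then

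$$
\theta^4b_\theta\le\int_0^\theta2y\,e(y)\,dy\le1+4k\log\theta .
$$

Thus $\bar r\le C(1+k\theta^{-2}\log^2\theta)\le C\log^2k$. By (8), $\Gamma\ge ck/\log^2k$. This proves the lower bound on $\Gamma$, and shows that $\Gamma=\infty$ when $\kappa_w=\infty$. ∎

### A.6 Proof of Theorem 4

*Random matrices.* Let $\Phi$ have $\lfloor sp\rfloor$ rows of independent standard Gaussian entries. Given $\alpha$ and $\phi_j$, the statistic $\phi_j^\top u/\|\phi_j\|^2$ is Gaussian. Its mean is $\alpha_j$, and its variance $\|\alpha_{-j}\|^2/\|\phi_j\|^2$ tends in probability to $1/s$.

Bounded continuous functions of this statistic therefore achieve a limiting error arbitrarily close to $1-g(s)$. Some realization of $\Phi$ does at least as well as the average. Two blocks with different values of $s$ realize any convex combination, as in [7]. Hence $G\ge\bar g$.

*Converse.* Under (B), fix the matrix and reveal $t_{-j}$. By (2), the transcript is equivalent to one observation $\alpha_j+\mathcal N(0,1/s_j)$. Hence $V_j\le\mathbb Eg(s_j)$, with $g(\infty)=1$.

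The ratio $s_j$ is independent of $t_j$. With $\sigma(s)=\mathbb E[t_js/(1+t_js)]$, Lemma 1 thus gives $\sum_j\mathbb E\sigma(s_j)\le r$.

The function $\sigma$ is nondecreasing, and $\sigma(s)/s\to1$ as $s\to0$. Given $\epsilon>0$, choose $s_0>0$ such that $s\le(1+\epsilon)\sigma(s)$ on $[0,s_0]$. The function $\bar g$ is concave, nonnegative and nondecreasing, and $g\le1$. Treating $s\le s_0$ and $s>s_0$ separately, we get

$$
g(s)\le(1+\epsilon)\bar g(\sigma(s))+\sigma(s)/\sigma(s_0)\qquad(0\le s\le\infty).
$$

Jensen's inequality then gives

$$
\bar g(\delta)\le G(\delta)\le(1+\epsilon)\bar g(\delta)+\delta/\sigma(s_0).
$$

As $\delta$ decreases to zero, $\bar g(\delta)/\delta$ increases to $\sup_sg(s)/s$. The two alternatives follow.

*Power tails.* Let the constants depend on the law. Put $Y=\alpha+\mathcal N(0,1/s)$, $\theta^2=16\log(1/s)/s$, and $f=\operatorname{sign}(Y)\mathbf 1\{|Y|>\theta\}$.

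The quantity $\alpha\,\mathbb E[f\mid\alpha]$ is nonnegative. For small $s$, it is at least $|\alpha|/2$ when $|\alpha|>2\theta$. Hence $\mathbb E[\alpha f]\ge c\,\theta^{1-q}$. Also

$$
\mathbb Ef^2\le\mathbb P(|\alpha|>\theta/2)+2s^2\le C\theta^{-q}.
$$

Therefore $g(s)\ge\mathbb E[\alpha f]^2/\mathbb Ef^2\ge c\,\theta^{2-q}$. ∎
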